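# A Short Proof of the Truncation Bounds for Rank-Correlation Matching with Discrete Unbounded Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting a Gaussian copula to a target rank correlation involves infinite sums when a marginal is discrete with infinite support. For supports that form an increasing sequence, Avramidis truncated these sums and bounded the error in the rank correlation attained by a solution of the truncated equation. His bounds apply whenever certain computable lower bounds on the variances are positive. We give a short proof of this theorem, with the same hypotheses and constants. Each rank variable is enclosed pointwise between two variables with finitely many values: the upper one yields the approximate mean and variance, and the lower one yields the approximate mean product. A sign-change argument shows that the solution is unique, unless a rightward truncation point is the first support point, in which case the truncated correlation is constant. When one marginal is continuous, the same proof gives an error bound of the order of the squared tail probability.

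**Keywords:** rank correlation; Gaussian copula; discrete distribution; truncation error; coupling.

## 1 Introduction

Let $(Z_1,Z_2)$ be bivariate normal with standard marginals and correlation $\rho\in[-1,1]$, and let $\Phi$ be the standard normal distribution function. Given non-degenerate distribution functions $F_1$ and $F_2$, the NORTA construction (Cario and Nelson, 1996) sets

$$X_k=F_k^{-1}(\Phi(Z_k)),\qquad k=1,2,$$

where $F_k^{-1}(u)=\inf\{x:F_k(x)\ge u\}$. We call $U_k=F_k(X_k)$ a *rank variable*, and write $\mu_k$ and $\sigma_k^2$ for its mean and variance. The rank correlation of $X_1$ and $X_2$ is

$$r(\rho)=\frac{g(\rho)-\mu_1\mu_2}{\sigma_1\sigma_2},\qquad g(\rho)=\mathbb E[U_1U_2], \tag{1}$$

and the model is fitted to a target $r^*$ by solving $r(\rho)=r^*$. One speaks of the *discrete* problem when both marginals are discrete, and of the *mixed* problem when one is discrete and the other continuous.

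An infinite discrete support turns the moments in (1) into infinite series. Avramidis et al. (2009) and Channouf and L'Ecuyer (2009), who treat the discrete and the mixed problem respectively, cut the series at a high quantile. Avramidis (2011, 2014) defines a truncated correlation $\tilde r$ and gives computable lower and upper bounds on $r(\rho)-r^*$ when $\tilde r(\rho)=r^*$. These are his main results, Propositions 5 and 7. Our numbering and comparisons refer to the 2011 manuscript, as we have not seen the full text of the journal version. We know of no other approach to these bounds.

That proof rests on three developments.

- The errors in the mean and variance are expanded as telescoping series over all later truncation points, and the increments are computed and estimated.
- The error in the mean product is split into four regions of a double series of normal orthant probabilities.
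- Uniqueness of the solution comes from an integral representation of $g$, built from generalized inverses of $F_k\circ F_k^{-1}$. This is differentiated under the integral sign by means of the identity of Plackett (1954).

Our contribution is a proof that needs none of the three. We enclose each discrete rank variable as $W\le U\le V$, in such a way that every truncated sum is a moment of the $V$'s or of the $W$'s. The variance bounds then follow from $\operatorname{Var}V-\operatorname{Var}U=\operatorname{Cov}(V-U,V+U)$, and the mean-product bound from a pointwise inequality for numbers in $[0,1]$. Uniqueness follows by changing the sign of one normal variable. In the mixed problem, the argument also lowers the order of the upper bound in the 2011 manuscript from the tail probability to its square.

The approximations, the constants, and the concluding identity (11) are due to Avramidis. So is the variable $V$, whose distribution he uses to define the approximate moments; our change is to compare it with $U$ directly.

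Section 2 proves the monotonicity needed for uniqueness. Sections 3 and 4 treat the discrete and the mixed problem, and Section 5 concludes.

## 2 General Marginals

Let $a,b:\mathbb R\to\mathbb R$ be bounded, non-decreasing, and non-constant, and put $G(\rho)=\mathbb E[a(Z_1)b(Z_2)]$. Fix $-1\le\rho'<\rho\le1$. Take independent centered normal variables $A$, $B$, $T$ with respective variances

$$\frac{1+\rho'}2,\qquad\frac{1-\rho}2,\qquad\frac{\rho-\rho'}2,$$

and put $S_1=A+B$ and $S_2=A-B$. Each of the four pairs $(S_1\pm T,\,S_2\pm T)$ is bivariate normal with standard marginals. Its correlation is $\rho$ if the two signs agree and $\rho'$ if they differ. Expanding the product below therefore gives

$$2[G(\rho)-G(\rho')]=\mathbb E\Big[\big(a(S_1+T)-a(S_1-T)\big)\big(b(S_2+T)-b(S_2-T)\big)\Big].$$

Both factors are non-negative when $T\ge0$ and non-positive when $T\le0$. For each value of $(S_1,S_2)$, both are positive for all sufficiently large $T$, because $a$ and $b$ are non-constant. Since $T$ is a non-degenerate normal variable independent of $(S_1,S_2)$, the expectation is positive. This proves:

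**Proposition 1** *If $a$ and $b$ are bounded, non-decreasing, and non-constant, then $\mathbb E[a(Z_1)b(Z_2)]$ is strictly increasing in $\rho\in[-1,1]$.*

The statement is not new. It is a form of the inequality of Slepian (1962), for which Joe (1990) gives an elementary proof that covers elliptical laws. Versions for correlation matching appear in Cario and Nelson (1996), without strictness, and in Avramidis (2011) and Jia et al. (2023). The argument above adapts the classical symmetrization proof of Chebyshev's inequality for similarly ordered functions (Hardy et al., 1952, Section 2.17).

## 3 The Discrete Problem

### 3.1 Preliminaries

As in Avramidis (2011), the support of a discrete marginal is an increasing sequence, whose points we label $0,1,2,\ldots$. We omit the index $k$ when discussing one marginal. Put

$$p_i=\mathbb P(X=i)>0,\qquad f_i=\mathbb P(X\le i),\qquad t_i=1-f_i,\qquad z_i=\Phi^{-1}(f_i),$$

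with $f_{-1}=0$ and $z_{-1}=-\infty$. Then $\{X\ge i\}=\{Z>z_{i-1}\}$, and

$$U=f_X=\sum_{i\ge0}p_i\mathbf 1\{X\ge i\}.$$

This expansion is the pointwise counterpart of the series for $g$ in Avramidis et al. (2009, eq. (10)). For truncation points $0\le l\le n$, define

$$W=\sum_{i=l}^{n}p_i\mathbf 1\{X\ge i\},\qquad V_n=\begin{cases}U,&X\le n,\\ 1,&X>n.\end{cases} \tag{2}$$

Thus $0\le W\le U\le V_n\le1$. On $\{X>n\}$ we have $1-U=t_X\le t_{n+1}$, so

$$0\le V_n-U\le t_{n+1}\mathbf 1\{X>n\}. \tag{3}$$

The terms of $U$ with $i<l$ total at most $f_{l-1}$. Those with $i>n$ total at most $t_n$, and they vanish unless $X>n$. Hence

$$0\le U-W\le f_{l-1}+t_n\mathbf 1\{X>n\}. \tag{4}$$

### 3.2 Bounds on the Mean and the Variance

The approximations of $\mu$ and $\sigma^2$ are

$$\tilde\mu_n=\mathbb E[V_n]=\sum_{i=0}^nf_ip_i+t_n,\qquad \tilde\sigma_n^2=\operatorname{Var}[V_n]=\sum_{i=0}^nf_i^2p_i+t_n-\tilde\mu_n^2 .$$

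We also set $V_{-1}=1$ and $\tilde\mu_{-1}=1$. Since $V_{n-1}\ge V_n\ge U$, we have $\tilde\mu_{n-1}\ge\tilde\mu_n\ge\mu$. With $c_n=1+f_n-\tilde\mu_{n-1}-\tilde\mu_n$, define

$$
\begin{aligned}
\underline\mu_n&=\max(\tilde\mu_n-t_nt_{n+1},\,0),\\
\underline\sigma_n^2&=\tilde\sigma_n^2-2(1-\underline\mu_n)\,t_nt_{n+1},\\
\bar\sigma_n^2&=\tilde\sigma_n^2-\min(c_n,0)\,t_nt_{n+1}.
\end{aligned}
$$

Avramidis defines $\bar\sigma_n^2$ by cases, subtracting $c_nt_nt_{n+1}$ only before the first index at which $c_n>0$. The two definitions agree because $c_n$ is non-decreasing.

**Lemma 2** *For every $n\ge0$,*

$$\underline\mu_n\le\mu\le\tilde\mu_n\qquad\text{and}\qquad\underline\sigma_n^2\le\sigma^2\le\bar\sigma_n^2. \tag{5}$$

*Proof.* Put $D=V_n-U$. By (3), $D\ge0$ and $\tilde\mu_n-\mu=\mathbb E[D]\le t_nt_{n+1}$. Together with $\mu\ge0$, this gives the bounds on $\mu$. Next,

$$\tilde\sigma_n^2-\sigma^2=\operatorname{Cov}(V_n-U,\,V_n+U)=\mathbb E\big[D\,(V_n+U-\tilde\mu_n-\mu)\big]. \tag{6}$$

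Wherever $D>0$, we have $V_n=1$ and $f_n\le U\le1$. Since $\underline\mu_n\le\mu\le\tilde\mu_n\le\tilde\mu_{n-1}$, on this event

$$\min(c_n,0)\le c_n\le V_n+U-\tilde\mu_n-\mu\le2(1-\underline\mu_n).$$

The leftmost constant is non-positive, the rightmost is non-negative, and $0\le\mathbb E[D]\le t_nt_{n+1}$. Therefore (6) lies between $\min(c_n,0)t_nt_{n+1}$ and $2(1-\underline\mu_n)t_nt_{n+1}$, as required. □

### 3.3 Bounds on the Mean Product

Fix $\mathbf n=(l_1,n_1,l_2,n_2)$ with $0\le l_k\le n_k$. Let $W_k$ be the variable in (2) for marginal $k$, and let $\lambda_k=f_{k,l_k-1}$ and $\tau_k=t_{k,n_k}$ be the probabilities cut off on the left and on the right. The approximation of $g$ is

$$\tilde g_{\mathbf n}(\rho)=\sum_{i=l_1}^{n_1}\sum_{j=l_2}^{n_2}p_{1,i}\,p_{2,j}\,\mathbb P(Z_1>z_{1,i-1},\,Z_2>z_{2,j-1})=\mathbb E[W_1W_2]. \tag{7}$$

The double sum is Avramidis's definition, and the second equality is obtained by multiplying out $W_1W_2$.

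**Lemma 3** *For every $\rho\in[-1,1]$,*

$$0\le g(\rho)-\tilde g_{\mathbf n}(\rho)\le\lambda_1+\tau_1^2+\lambda_2+\tau_2^2. \tag{8}$$

*Proof.* Since $0\le W_k\le U_k\le1$,

$$0\le U_1U_2-W_1W_2=(U_1-W_1)U_2+W_1(U_2-W_2)\le(U_1-W_1)+(U_2-W_2).$$

By (4), $\mathbb E[U_k-W_k]\le\lambda_k+\tau_k^2$. □

### 3.4 Bounds on the Rank Correlation

Here $\tilde\mu_k$, $\underline\mu_k$, $\tilde\sigma_k$, $\underline\sigma_k$, and $\bar\sigma_k$ denote the quantities of Section 3.2 for marginal $k$ and truncation point $n_k$. The truncated rank correlation is

$$\tilde r_{\mathbf n}(\rho)=\frac{\tilde g_{\mathbf n}(\rho)-\tilde\mu_1\tilde\mu_2}{\tilde\sigma_1\tilde\sigma_2}. \tag{9}$$

We can now prove the main theorem, Proposition 5 of Avramidis (2011).

**Proposition 4** *Suppose that $\underline\sigma_1^2$ and $\underline\sigma_2^2$ are positive. Then every solution $\rho\in[-1,1]$ of $\tilde r_{\mathbf n}(\rho)=r^*$ satisfies*

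$$\zeta_{\mathbf n}\le r(\rho)-r^*\le\eta_{\mathbf n}+\theta_{\mathbf n}, \tag{10}$$

*where*

$$\zeta_{\mathbf n}=\min(\alpha,\beta),\qquad \eta_{\mathbf n}=\frac{\lambda_1+\lambda_2}{\underline\sigma_1\underline\sigma_2},\qquad \theta_{\mathbf n}=\frac{\tau_1^2+\tau_2^2+\tilde\mu_1\tilde\mu_2-\underline\mu_1\underline\mu_2}{\underline\sigma_1\underline\sigma_2}+\max(\alpha,\beta),$$

*and*

$$\alpha=r^*\left(\frac{\tilde\sigma_1\tilde\sigma_2}{\bar\sigma_1\bar\sigma_2}-1\right),\qquad \beta=r^*\left(\frac{\tilde\sigma_1\tilde\sigma_2}{\underline\sigma_1\underline\sigma_2}-1\right).$$

*If $n_1,n_2\ge1$, there is at most one solution. Otherwise $\tilde r_{\mathbf n}$ is constant.*

*Proof.* We have $\tilde\sigma_k\ge\underline\sigma_k>0$, so (9) is defined. At a solution, $\tilde g_{\mathbf n}(\rho)-\tilde\mu_1\tilde\mu_2=r^*\tilde\sigma_1\tilde\sigma_2$, and (1) becomes

$$r(\rho)-r^*=\frac{[g(\rho)-\tilde g_{\mathbf n}(\rho)]+[\tilde\mu_1\tilde\mu_2-\mu_1\mu_2]}{\sigma_1\sigma_2}+r^*\left(\frac{\tilde\sigma_1\tilde\sigma_2}{\sigma_1\sigma_2}-1\right). \tag{11}$$

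The first bracket obeys (8). By (5), the second bracket lies between $0$ and $\tilde\mu_1\tilde\mu_2-\underline\mu_1\underline\mu_2$, the denominator is at least $\underline\sigma_1\underline\sigma_2$, and the last term lies between $\alpha$ and $\beta$. This proves (10).

Each $W_k$ is a bounded non-decreasing function of $Z_k$. If $n_k\ge1$, this function jumps by $p_{k,n_k}>0$ at the finite point $z_{k,n_k-1}$. So when $n_1,n_2\ge1$, Proposition 1 and (7) show that $\tilde r_{\mathbf n}$ is strictly increasing. If some $n_k=0$, then $W_k=p_{k,0}$ is constant, and $\mathbb E[W_1W_2]$ does not depend on $\rho$. □

Since $\alpha\le\beta$ for $r^*>0$ and $\beta\le\alpha$ for $r^*<0$, the constants in (10) are exactly those that Avramidis lists by the sign of $r^*$. (His $r_k$, $f_k$, $t_k$ are our $n_k$, $\lambda_k$, $\tau_k$.) His uniqueness argument does not single out the case $n_k=0$. That case must be excluded from the uniqueness claim, but (10) holds there too.

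**Remark 5** Normality was used only for uniqueness. The bounds (10) hold for any joint law of $(X_1,X_2)$ with the given marginals, provided the probabilities in (7) are read as $\mathbb P(X_1\ge i,X_2\ge j)$.

## 4 The Mixed Problem

### 4.1 Preliminaries

Now let $F_1$ be discrete as in Section 3.1, and let $F_2$ be continuous. Then $U_2=\Phi(Z_2)$ is uniform on $(0,1)$, so $\mu_2=1/2$ and $\sigma_2=1/\sqrt{12}$. The one-marginal notation of Sections 3.1 and 3.2 refers to $F_1$, with $l=0$. Building on Channouf and L'Ecuyer (2009), Avramidis (2011, eq. (33)) approximates $g(\rho)$, for $|\rho|<1$, by

$$\tilde g_n(\rho)=\int_0^1u\sum_{i=0}^np_i\left[1-\Phi\left(\frac{z_{i-1}-\rho\,\Phi^{-1}(u)}{\sqrt{1-\rho^2}}\right)\right]\mathrm du .$$

Given $U_2=u$, the variable $Z_1$ is normal with mean $\rho\,\Phi^{-1}(u)$ and variance $1-\rho^2$. The bracket is therefore $\mathbb P(X_1\ge i\mid U_2=u)$, and

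$$\tilde g_n(\rho)=\mathbb E[WU_2].$$

We use this formula at $\rho=\pm1$ as well.

### 4.2 Bounds on the Mean Product and the Rank Correlation

By (4), together with $\mathbb E[U_2]=1/2$ and $0\le U_2\le1$,

$$0\le g(\rho)-\tilde g_n(\rho)=\mathbb E[(U_1-W)U_2]\le t_n\,\mathbb E\big[U_2\mathbf 1\{X_1>n\}\big]\le\min(t_n/2,\;t_n^2). \tag{12}$$

The truncated rank correlation is $\tilde r_n(\rho)=\sqrt{12}\,(\tilde g_n(\rho)-\tilde\mu_n/2)/\tilde\sigma_n$.

**Proposition 6** *Suppose that $\underline\sigma_n^2>0$, and put $\alpha=r^*(\tilde\sigma_n/\bar\sigma_n-1)$ and $\beta=r^*(\tilde\sigma_n/\underline\sigma_n-1)$. Then every solution $\rho\in[-1,1]$ of $\tilde r_n(\rho)=r^*$ satisfies*

$$\min(\alpha,\beta)\le r(\rho)-r^*\le\frac{\sqrt{12}\,\big[\min(t_n,2t_n^2)+\tilde\mu_n-\underline\mu_n\big]}{2\underline\sigma_n}+\max(\alpha,\beta). \tag{13}$$

*If $n\ge1$, there is at most one solution. If $n=0$, then $\tilde r_n$ is constant.*

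*Proof.* With the exact moments of $U_2$ in place of approximate ones, (11) reads

$$r(\rho)-r^*=\frac{\sqrt{12}}{\sigma}\left[g(\rho)-\tilde g_n(\rho)+\frac{\tilde\mu_n-\mu}2\right]+r^*\left(\frac{\tilde\sigma_n}{\sigma}-1\right).$$

Inserting (5) and (12) gives (13). For $n\ge1$, Proposition 1 applies to $W$ and $U_2=\Phi(Z_2)$, so $\tilde r_n$ is strictly increasing. For $n=0$, the variable $W$ is constant, and hence so is $\tilde r_n$. □

Enlarging $\min(t_n,2t_n^2)$ to $t_n$ in (13) gives Proposition 7 of Avramidis (2011).

**Remark 7** The definitions give $\tilde\mu_n-\underline\mu_n\le t_n^2$ and, since $c_n\ge-1$, also $\bar\sigma_n^2-\underline\sigma_n^2\le3t_n^2$. The interval $[\underline\sigma_n^2,\bar\sigma_n^2]$ contains both $\tilde\sigma_n^2$ and $\sigma^2>0$. So the positivity hypothesis holds for all large $n$, and for fixed $r^*$ both bounds in (13) are $O(t_n^2)$ as $n\to\infty$. The upper bound in the 2011 manuscript has order $t_n$.

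## 5 Conclusion

Avramidis's truncation bounds follow from the two pointwise inequalities (3) and (4), once the truncated sums are recognized as moments of variables that enclose the rank variable. The Gaussian copula is needed only for uniqueness, and there a symmetry argument replaces differentiation. The discrete and mixed problems have the same proof, and in both the error due to rightward truncation is at most of the order of the squared tail probabilities.

## References

Avramidis, A. N. 2011. Constructing discrete unbounded distributions with Gaussian-copula dependence and given rank correlation. Manuscript dated August 19, 2011, School of Mathematics, University of Southampton.

Avramidis, A. N. 2014. Constructing discrete unbounded distributions with Gaussian-copula dependence and given rank correlation. *INFORMS Journal on Computing* **26**. doi:10.1287/ijoc.2013.0563.

Avramidis, A. N., N. Channouf, P. L'Ecuyer. 2009. Efficient correlation matching for fitting discrete multivariate distributions with arbitrary marginals and normal-copula dependence. *INFORMS Journal on Computing* **21** 88–106.

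Cario, M. C., B. L. Nelson. 1996. Autoregressive to anything: Time series input processes for simulation. *Operations Research Letters* **19** 51–58.

Channouf, N., P. L'Ecuyer. 2009. Fitting a normal copula for a multivariate distribution with both discrete and continuous marginals. *Proceedings of the 2009 Winter Simulation Conference*. IEEE Press, 352–358.

Hardy, G. H., J. E. Littlewood, G. Pólya. 1952. *Inequalities*. 2nd ed. Cambridge University Press, Cambridge.

Jia, Y., S. Kechagias, J. Livsey, R. Lund, V. Pipiras. 2023. Latent Gaussian count time series. *Journal of the American Statistical Association* **118** 596–606. arXiv:1811.00203.

Joe, H. 1990. Multivariate concordance. *Journal of Multivariate Analysis* **35** 12–30.

Plackett, R. L. 1954. A reduction formula for normal multivariate integrals. *Biometrika* **41** 351–360.

Slepian, D. 1962. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* **41** 463–501.
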